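\documentclass[12pt, reqno]{amsart}

\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Hb}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title[Almost sure rates of subspace actions]{Almost sure rates of randomized subspace actions and the sharpness of Kaczmarz bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The almost sure convergence rate of the randomized subspace action (block Kaczmarz) algorithm is compared with the rate guaranteed by Kaczmarz bounds. The setting is a uniformly sampled finite fusion frame whose subspaces pairwise make angles at most $\theta<\pi/2$. For every $\theta>0$, arbitrarily ill-conditioned fusion frames of this kind are constructed on which the error almost surely decays at nearly the largest rate that the angles allow. Their subspaces are high dimensional, and their size is polynomial in the scaled condition number. Conversely, once that condition number exceeds a fixed polynomial in the size and in $\log\sec\theta$, the almost sure exponent is close to twice the guaranteed one. Hence, for fixed $\theta$, the worst ratio of the two exponents grows polynomially with the size. For every step size in $(0,1)$, the construction also gives quadratic losses with Hessians of norm one on which stochastic gradient descent converges almost surely to a saddle point of curvature nearly $-1$.
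\end{abstract}

\maketitle

\section{Introduction}

A fusion frame \cite{CK} encodes a signal by its projections onto a redundant family of subspaces. Let $\Hb=\R$ or $\C$, let $1\leq k<d$, and write $G(k,d)$ for the set of $k$-dimensional subspaces of $\Hb^d$. In this paper a {\em fusion frame} is a finite list $\{U_j\}_{j=1}^N\subset G(k,d)$ that spans $\Hb^d$. All weights are equal, and repetitions are allowed. Let $P_j$ be the orthogonal projection onto $U_j$, and put
\begin{equation}\label{S-def}
Q_j=I-P_j,\qquad S=\frac1N\sum_{j=1}^N P_j,\qquad \lambda=\lambda_{\min}(S)>0.
\end{equation}
Thus $N\lambda$ is the lower fusion frame bound. We call $1/\lambda$ the {\em scaled condition number}.

\subsection{Rates of convergence for subspace actions}

Let $j_1,j_2,\dots$ be independent and uniform on $\{1,\dots,N\}$. The randomized subspace action algorithm of Chen and Powell \cite{CP} recovers $x\in\Hb^d$ from the data $y_j=P_jx$ by iterating
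\begin{equation}\label{alg}
x_n=x_{n-1}+y_{j_n}-P_{j_n}x_{n-1}.
\end{equation}
For $k=1$ this is the randomized Kaczmarz algorithm \cite{SV}, and for $k>1$ it is a randomized block Kaczmarz method \cite{NT}. The error is $x-x_n=M_n(x-x_0)$, where $M_n=Q_{j_n}\cdots Q_{j_1}$. By the Furstenberg--Kesten theorem \cite{FK}, there is a constant $R\in[0,\infty]$ such that, almost surely,
\begin{equation}\label{R-def}
-R=\lim_{n\to\infty}\frac1n\log\|M_n\|^2
=\lim_{n\to\infty}\frac1n\E\log\|M_n\|^2=\inf_{n}\frac1n\E\log\|M_n\|^2 .
\end{equation}
We call $R$ the {\em almost sure exponent}. It is the rate of decay seen in one long run from the least favorable initial estimate.

The logarithmic Kaczmarz bound of \cite{CP12,CP} is $\alpha_{\log}=e^{-R_{\log}}$, where
\begin{equation}\label{Rlog-def}
R_{\log}=\inf_{\|v\|=1}\ \frac1N\sum_{j=1}^N\log\frac1{1-\|P_jv\|^2}.
\end{equation}
It is the smallest of the Kaczmarz bounds, and it gives the guarantee $R\geq R_{\log}\geq\lambda$. Chen and Powell asked which randomizations make \eqref{alg} fast, and characterized those with minimal Kaczmarz bounds. How much such a characterization says about the algorithm itself depends on how far $R$ can exceed $R_{\log}$.

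Some restriction is needed here. For an orthonormal basis the algorithm terminates and $R=\infty$, see \cite[Example 3.5]{CP}. That example rests on orthogonality, so suppose that all principal angles between the $U_j$ are at most some $\theta<\pi/2$. One might then expect that an ill-conditioned fusion frame must be slow, in the sense that $R\leq C(\theta)R_{\log}$.

For moments, ill-conditioning does force slow convergence. The identity $\E M_n=(I-S)^n$, cf.\ \cite{GR,St}, gives
\begin{equation}\label{mean}
\E\|M_n\|\geq(1-\lambda)^n,
\end{equation}
and an earlier lower estimate, informative for $n<1/(2\lambda)$, is \cite[Theorem 3]{SV}. These estimates do not bound $R$, since for large $n$ the mean may be carried by rare runs. Agaskar, Wang and Lu \cite{AWL} stressed this distinction and approximated the almost sure exponent by a replica calculation. In the general theory of random matrix products, Avila, Eskin and Viana \cite{AEV} prove that Lyapunov exponents of compactly supported laws on invertible matrices are continuous in each fixed dimension. Lemm and Sutter \cite{LS} bound the top exponent from below in terms of an averaged matrix, provided that the factors have large singular value gaps and are suitably aligned. Neither result covers \eqref{alg}.

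\subsection{Overview and main results}

We show that the expected converse is false for every $\theta$, and that it fails by exactly a polynomial factor. The results are the following.
\begin{enumerate}
\item The angle condition gives the trivial bound $R\leq\log\sec^2\theta$. For every $\theta\in(0,\pi/2)$ and $0<\epsilon\leq1/2$, there are fusion frames with angles at most $\theta$ and $R\geq(1-\epsilon)\log\sec^2\theta$ for which $\lambda$ and $R_{\log}$ are arbitrarily small. In these examples $k$ is large and $N,d\leq\lambda^{-C(\theta,\epsilon)}$.
\item Such examples cannot be of less than polynomial size. There is an absolute constant $C$ such that, for $0<\delta\leq1/2$, every fusion frame with angles at most $\theta$ satisfies
$$\frac1\lambda\geq\Big(\frac{Nd\,(1+\log\sec\theta)}{\delta}\Big)^{C}\quad\Longrightarrow\quad |R-2\lambda|\leq\delta\lambda .$$
No irreducibility, spectral gap or further genericity is assumed.
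\item The phenomenon in (1) persists under any fixed under-relaxation. As a consequence, no step size condition in terms of smoothness and curvature alone keeps constant step stochastic gradient descent from converging to a strict saddle point of a finite sum of quadratics.
\end{enumerate}

Section \ref{prelim-sec} contains two background lemmas. Statement (1) is Theorem \ref{fast-thm}, which is proved in Section \ref{fast-sec}. Statement (2) is Theorem \ref{converse-thm} in Section \ref{converse-sec}, and Corollary \ref{poly-cor} combines the two. Section \ref{related-sec} discusses the Kaczmarz algorithm, relaxation and stochastic gradient descent. One concentration estimate is proved in the Appendix.

\section{Angles and almost sure exponents}\label{prelim-sec}

\begin{definition}
Let $0<\theta<\pi/2$. A fusion frame has {\em aperture at most $\theta$} if $\|P_i-P_j\|\leq\sin\theta$ for all $i,j$. Equivalently, all principal angles between any two of its subspaces are at most $\theta$.
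\end{definition}

By the standard identity $\|P_i-P_j\|=\max\{\|P_iQ_j\|,\|P_jQ_i\|\}$, this holds if and only if
\begin{equation}\label{aperture}
\forall i,j,\ \ \forall y\in U_j^\perp,\qquad \|Q_iy\|\geq\cos\theta\,\|y\|.
\end{equation}

\begin{lemma}\label{basic-lemma}
A fusion frame with aperture at most $\theta$ satisfies
$$\lambda\leq R_{\log}\leq R\leq\log\sec^2\theta.$$
If $N\lambda<1$, then also $R_{\log}\leq\lambda/(1-N\lambda)$.
\end{lemma}

\begin{proof}
The first inequality follows from $-\log(1-a)\geq a$. By \cite[Theorem 3.7]{CP}, $r^n\|M_ny\|^2\to0$ almost surely for each $y$ and each $0<r<1/\alpha_{\log}$. Applying this to a basis gives the second inequality. The third holds since \eqref{aperture} implies $\|M_n\|\geq\cos^{n-1}\theta$. Finally, a unit vector $v$ with $Sv=\lambda v$ has $\|P_jv\|^2\leq N\lambda$ for all $j$. Insert it in \eqref{Rlog-def} and use $-\log(1-a)\leq a/(1-a)$.
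\end{proof}

The construction is easiest to describe in continuous time. Let $\{A_c\}$ be finitely many matrices of norm at most one, indexed by {\em letters} $c$. Let the letters occur at the points of independent Poisson processes on $\R$ with rates $r_c$, and put $\Lambda=\sum_cr_c$. The successive letters $c_1,c_2,\dots$ after time $0$ are i.i.d.\ with $\Pr[c_1=c]=r_c/\Lambda$. For an interval $I$, let $A_I$ be the product of the matrices that occur in $I$, with later ones on the left.

\begin{lemma}\label{window-lemma}
If $a,T>0$ and $\Pr\big[\|A_{[0,T)}\|\leq e^{-a}\big]\geq p$, then almost surely
$$\limsup_{n\to\infty}\frac1n\log\|A_{c_n}\cdots A_{c_1}\|\leq-\frac{ap}{\Lambda T}.$$
\end{lemma}

\begin{proof}
The windows $[iT,(i+1)T)$ carry i.i.d.\ words. By the strong law of large numbers, the first $s$ windows contain $(\Lambda T+o(1))s$ letters, and at least $(p-o(1))s$ of these windows have a product of norm at most $e^{-a}$. All remaining factors are contractions.
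\end{proof}

\section{Fast convergence for ill-conditioned fusion frames}\label{fast-sec}

This section is devoted to the following theorem.

\begin{theorem}\label{fast-thm}
Let $0<\theta<\pi/2$ and $0<\epsilon\leq1/2$. There is $C=C(\theta,\epsilon)$ such that, for every sufficiently large integer $n$, some fusion frame $\{U_j\}_{j=1}^N$ in $\R^d$ with $N,d\leq n^C$ has the following properties.
\begin{enumerate}
\item Its aperture is at most $\theta$.
\item There is a unit vector $v$ with $\|P_jv\|^2\leq\epsilon$ for all $j$, and with $P_jv=0$ for all but at most $N/n$ indices $j$. In particular, $\lambda\leq R_{\log}\leq1/n$.
\item Its almost sure exponent satisfies $R\geq(1-\epsilon)\log\sec^2\theta$.
\end{enumerate}
\end{theorem}

We first work with relaxed projections. There will be one slow vector $v$, whose orthogonal complement $F$ is damped at almost every step. A rare word maps $v$ to a multiple of a vector $\Omega\in F$. The idea of lowering a Lyapunov exponent by a rare exchange of slow and fast directions is due to Kifer \cite{Ki}.

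That idea is not enough here, because a positive definite matrix cannot map $v$ into $F$. The exchange requires several letters. These letters also occur singly, far more often, and they carry the error back to $v$. To prevent this we equip $F$ with many tensor factors, which we call clocks. The clocks keep the error exactly orthogonal to $\Omega$ until the next exchange occurs.

\subsection{A system of relaxed projections}\label{system-sec}

\begin{lemma}\label{plane-lemma}
Let $0<\xi<1$. There are rank one orthogonal projections $\pi_a,\pi_b$ on $\R^2$, an integer $r\geq1$ and a unit vector $e$ such that the matrices $X_a=I-(1-\xi)\pi_a$ and $X_b=I-(1-\xi)\pi_b$ satisfy
\begin{equation}\label{kill}
\langle X_b^rX_a^r\,e,e\rangle=0.
\end{equation}
\end{lemma}

\begin{proof}
Let the kernels of $\pi_a,\pi_b$ be spanned by unit vectors $q_a,q_b$ with $\langle q_a,q_b\rangle=1/2$. As $r\to\infty$, the left side of \eqref{kill} tends to $\frac12\langle e,q_a\rangle\langle e,q_b\rangle$. This limit is positive at $e=q_a$ and negative at $e=q_a-q_b$. For large $r$ the intermediate value theorem gives a zero on the unit circle.
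\end{proof}

Let $w$ be the word consisting of $r$ letters $a$ followed by $r$ letters $b$, and let $\ell=2r$ be its length.

Fix $0<\zeta\leq\xi<1$ and $0<\epsilon<1$. Choose a power of two $K\geq6/\epsilon$, put $\eta=\epsilon/(20K)$, and choose an integer $m_0$ with
\begin{equation}\label{m0}
2\big(1-e^{-34}/\ell!\big)^{m_0}\leq\eta .
\end{equation}
The remaining parameter is a large power of two $\tau$. Put $T=\tau^{2\ell+3}$, and call the powers of two in $[\tau,T]$ {\em scales}. For each scale and each residue modulo $17$, take $m_0$ {\em clocks}.

Let $F$ be the tensor product of one copy of $\R^2$ for each clock, and let $\Omega=e\otimes\cdots\otimes e\in F$. Then
\begin{equation}\label{dimF}
\dim F\leq(2T)^{17m_0}.
\end{equation}
We work in the orthogonal sum $\R v\oplus F$, where $v$ is a unit vector. Let $P_F$ and $\Pi$ be the orthogonal projections onto $F$ and onto the plane ${\rm span}(v,\Omega)$. Identify this plane isometrically with $\R^2$ so that $v$ corresponds to $e$. There are three kinds of letters.
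\begin{itemize}
\item The {\em damping letter} has rate $1$. It fixes $v$ and multiplies $F$ by $\zeta$.
\item The two {\em coupling letters} have rate $1/\tau$ each. They act as $X_a$ and $X_b$ on ${\rm span}(v,\Omega)$, and as the identity on its orthogonal complement.
\item A clock of scale $t$ has two {\em clock letters}, of rate $1/t$ each. They fix $v$, and they act on $F$ as $X_a$ and $X_b$ in the tensor factor of that clock.
\end{itemize}
Each $A_c$ is symmetric with $\zeta I\leq A_c\leq I$. The clock letters have total rate at most $68m_0/\tau$, so
\begin{equation}\label{Lambda}
1\leq\Lambda\leq1+(68m_0+2)/\tau .
\end{equation}

\begin{proposition}\label{core-prop}
For all sufficiently large $\tau$,
$$\Pr\big[\|A_{[0,T)}\|\leq\zeta^{(1-\epsilon)T}\big]\geq1-\epsilon .$$
\end{proposition}

\begin{proof}
We discard the null event that some letter occurs at an integer time. A {\em dyadic interval} is an interval $J=[it,(i+1)t)\subset[0,T)$, where $t$ is a scale and $i$ is an integer. It {\em owns} the $m_0$ clocks of scale $t$ and residue $i$. Write $J^{\pm}=J\pm t$, and write $9J$ and $17J$ for the concentric intervals of lengths $9t$ and $17t$. Dyadic intervals of length $\tau$ are called {\em leaves}, and those of length $T/K$ are called {\em pieces}. For an interval $I$, let $\Psi_I:F\to F$ be the product of the clock letters in $I$.

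\smallskip
{\em Step I. Shielded leaves.} Call a dyadic interval $J$ {\em active} if, for each of the two signs, $J$ owns a clock whose letters in $17J$ all lie in $J^\pm$ and spell $w$. Call a leaf {\em shielded} if all dyadic intervals that contain it, including itself, are active.

We claim that if an interval $I\subset[0,T)$ meets a shielded leaf and $|I|\geq4\tau$, then
\begin{equation}\label{hole}
\langle\Psi_I\Omega,\Omega\rangle=0.
\end{equation}
Choose the scale $t$ with $4t\leq|I|<8t$, and let $J$ be the dyadic interval of length $t$ that contains the leaf. Then $I\subset17J$. Moreover, $I$ extends at least $2t$ to one side of a point of $J$, so it contains the interior of $J^-$ or of $J^+$. Since $J$ is active, the letters of some clock in $I$ spell exactly $w$. The left side of \eqref{hole} is a product with one factor for each clock, and the factor of this clock vanishes by \eqref{kill}.

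Next we count shielded leaves. For a given sign, a given clock of $J$ has the required property with probability $e^{-34}/\ell!$. By scaling, all dyadic intervals are active with the same probability $p$, and $p\geq1-\eta\geq3/4$ by \eqref{m0}. These events are independent, because distinct intervals that own the same clocks have disjoint dilates $17J$. The active intervals therefore form a fractal percolation in the sense of Mandelbrot \cite{Ma}.

With probability at least $1-2K\eta$, all dyadic intervals of length at least $T/K$ are active. Inside a piece, the nested active subintervals form a Galton--Watson process with offspring law ${\rm Bin}(2,p)$. Let $Z$ be its population at the level of the leaves. Since $2p\geq\sqrt2$, the usual formulas for the mean and variance give
$$\E Z\geq\Big(\frac{T}{K\tau}\Big)^{1/2}=\frac{\tau^{\ell+1}}{\sqrt K},\qquad
\frac{{\rm Var}\,Z}{(\E Z)^2}\leq\frac{1-p}{2p-1}\leq2\eta .$$
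By Chebyshev's inequality, $\Pr[Z<\frac12\E Z]\leq8\eta$. So, with probability at least $1-10K\eta=1-\epsilon/2$,
\begin{equation}\label{many}
\hbox{every piece contains at least $\tau^{\ell+1}/(2\sqrt K)$ shielded leaves.}
\end{equation}

\smallskip
{\em Step II. Cuts.} Call a shielded leaf $J$ a {\em cut} if it contains an interval $[\sigma,\sigma+1)$, with $\sigma$ an integer, such that
\begin{itemize}
\item no clock letter or damping letter occurs in $[\sigma,\sigma+1)$, and
\item the coupling letters in $9J$ all lie in $[\sigma,\sigma+1)$ and spell $w$.
\end{itemize}
The probability that some leaf contains $\tau$ or more clock letters is at most $T(68m_0)^\tau/\tau!$, which tends to zero as $\tau\to\infty$. Condition on a configuration of clock letters for which this does not happen and \eqref{many} holds. In each shielded leaf, fix an interval $[\sigma,\sigma+1)$ that is free of clock letters.

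The damping and coupling letters are independent of the clock letters. They satisfy the two conditions above for the chosen interval with probability $e^{-19}\tau^{-\ell}/\ell!$. In each piece we can select $\tau^{\ell+1}/(18\sqrt K)$ or more shielded leaves whose dilates $9J$ are disjoint, and these give independent trials. Hence every piece contains a cut with conditional probability $1-o(1)$.

We add two events that have probability $1-o(1)$ by the law of large numbers. For large $\tau$, the following then hold simultaneously with probability at least $1-\epsilon$:
\begin{enumerate}
\item[(a)] every piece contains a cut;
\item[(b)] every piece contains at least $(1-1/K)T/K$ damping letters;
\item[(c)] at most $2T$ letters occur in $[0,T)$.
\end{enumerate}

\smallskip
{\em Step III. The plane is not transmitted across a cut.} Let $J$ be a cut, and suppose that $9J\subset(t_-,t_+)\subset[0,T)$. We claim that
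\begin{equation}\label{blocked}
\Pi A_{(t_-,t_+)}\Pi=0.
\end{equation}
With $\sigma$ as in the definition of a cut, define the subspaces of $F$
\begin{align*}
V_-&={\rm span}\{\Psi_{(s,\sigma]}\Omega:\ 0\leq s\leq\sigma-4\tau\},\\
V_+&={\rm span}\{\Psi_{[\sigma,s')}^*\Omega:\ \sigma+4\tau\leq s'\leq T\}.
\end{align*}
Apply \eqref{hole} to the intervals $(s,\sigma]$, $[\sigma,s')$ and $(s,s')$. It follows that the four spaces $\R v$, $\R\Omega$, $V_-$, $V_+$ are mutually orthogonal.

Let $y,z\in{\rm span}(v,\Omega)$. For $t_-\leq t\leq\sigma$, the vector $A_{(t_-,t]}y$ is a linear combination of $v$ and of vectors $\Psi_{(s,t]}\Omega$, where $s$ is either $t_-$ or the time of a coupling letter in $(t_-,t]$. This follows by induction on the letters. Clock letters and the damping letter fix $v$, the damping letter is a scalar on $F$, and a coupling letter only adds an element of ${\rm span}(v,\Omega)$. The coupling letters before time $\sigma$ lie outside $9J$, and so
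$$A_{(t_-,\sigma)}y\in\R v+V_- .$$
All letters are symmetric, so the same argument in reversed time gives
$$A_{[\sigma+1,t_+)}^*z\in\R v+V_+ .$$
The middle factor $A_{[\sigma,\sigma+1)}$ is the word $w$ in the coupling letters. It fixes $V_-$ pointwise, since $V_-$ is orthogonal to the plane, and it maps $v$ into $\R\Omega$ by \eqref{kill}. Hence $A_{(t_-,\sigma+1)}y$ lies in $\R\Omega+V_-$, which is orthogonal to $\R v+V_+$. This proves \eqref{blocked}.

\smallskip
{\em Step IV. The norm of the product.} Assume (a), (b) and (c). Let $A_1,\dots,A_\nu$ be the matrices that occur in $[0,T)$, at times $t_1<\dots<t_\nu$. Put $D_i=P_F$ if $A_i$ is a coupling letter, and $D_i=A_iP_F$ otherwise. Then $E_i=A_i-D_i$ satisfies $E_i=\Pi E_i\Pi$ and $\|E_i\|\leq1$. Also $\|D_i\|\leq1$, and $\|D_i\|=\zeta$ for a damping letter.

Write $D_{<i}=D_{i-1}\cdots D_1$ and $D_{>j}=D_\nu\cdots D_{j+1}$. Expand the product of the matrices $D_i+E_i$, and group the terms by their first and last factor of type $E$. This gives
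\begin{equation}\label{expand}
A_{[0,T)}=D_\nu\cdots D_1+\sum_iD_{>i}E_iD_{<i}+\sum_{i<j}D_{>j}E_jA_{(t_i,t_j)}E_iD_{<i}.
\end{equation}
If $t_j-t_i\geq3T/K$, then $(t_i,t_j)$ contains a piece at distance at least $T/(2K)>4\tau$ from its endpoints. In that case the corresponding term vanishes, by (a) and \eqref{blocked}. In every other term, the factors of type $D$ include all letters of at least $K-4$ pieces. By (b), such a term has norm at most $\zeta^{(1-5/K)T}$. By (c), there are at most $9T^2$ terms. Therefore, for large $\tau$,
$$\|A_{[0,T)}\|\leq9T^2\zeta^{(1-5/K)T}\leq\zeta^{(1-6/K)T}\leq\zeta^{(1-\epsilon)T}.$$
\end{proof}

\subsection{Passing to orthogonal projections}

We use the classical dilation of a positive contraction to a projection, cf.\ \cite{Ha}, with a separate auxiliary space for each index.

\begin{proof}[Proof of Theorem \ref{fast-thm}]
Take the system of Section \ref{system-sec} with $\zeta=\cos\theta$ and $\xi=\max\{\zeta,1-\epsilon\}$, with $\epsilon/3$ in place of $\epsilon$, and with $2n\leq\tau<4n$. Form a list $B_1,\dots,B_N$ in which each $A_c$ appears $r_cT^2$ times. These numbers are integers, and $N=\Lambda T^2$.

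Let $X=\R v\oplus F$, and let $\R^d$ be the orthogonal sum of $N+1$ copies of $X$, numbered $0,\dots,N$. Define isometries $\Phi_j:X\to\R^d$ by
$$\Phi_jy=\big(B_j^{1/2}y,\,0,\dots,0,\,(I-B_j)^{1/2}y,\,0,\dots,0\big),$$
where $(I-B_j)^{1/2}y$ is in position $j$. Let $U_j$ be the orthogonal complement of the range of $\Phi_j$, so that $Q_j=\Phi_j\Phi_j^*$. The $U_j$ have a common dimension, and $N,d\leq n^C$ by \eqref{dimF} and \eqref{Lambda}. For $i\neq j$,
\begin{equation}\label{overlap}
\Phi_i^*\Phi_j=B_i^{1/2}B_j^{1/2}.
\end{equation}
The singular values of this matrix are at least $\zeta$, so \eqref{aperture} holds. This proves (1).

Regard $v$ as a vector in copy $0$. Then $\|P_jv\|^2=1-\langle B_jv,v\rangle$. This is at most $1-\xi\leq\epsilon$ if $B_j$ is a coupling letter, and it is zero otherwise. The coupling letters make up a fraction $2/(\tau\Lambda)\leq1/n$ of the list. Thus $R_{\log}\leq-\frac1n\log(1-\epsilon)\leq1/n$, and (2) follows.

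For (3), let each index $j$ occur at rate $T^{-2}$. The successive indices are i.i.d.\ and uniform, and the letter $c$ occurs at rate $r_c$. The probability that two consecutive indices in $[0,T)$ are equal is at most $\Lambda T/N=1/T$. If the indices $j_1,\dots,j_\nu$ in $[0,T)$ have no such repetition and $\nu\geq1$, then \eqref{overlap} gives
$$Q_{j_\nu}\cdots Q_{j_1}=\Phi_{j_\nu}B_{j_\nu}^{-1/2}\,A_{[0,T)}\,B_{j_1}^{-1/2}\Phi_{j_1}^*.$$
By Proposition \ref{core-prop}, the product on the left has norm at most $\zeta^{(1-\epsilon/3)T-1}$ with probability at least $1-\epsilon/3-1/T$. Lemma \ref{window-lemma} yields
$$R\geq\frac{(1-\epsilon/3-1/T)^2}{\Lambda}\,\log\sec^2\theta,$$
which implies (3) for large $n$. Since $R>0$, the $Q_j$ have no common nonzero fixed vector. Hence the $U_j$ span $\R^d$.
\end{proof}

\begin{remark}
By \eqref{mean}, the mean error in these examples decays arbitrarily slowly. The proof detects the fast decay only after about $T$ steps, and $T$ is a large power of $n$. So Theorem \ref{fast-thm} describes the limits of Kaczmarz bounds, and it does not supply a practical acceleration.
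\end{remark}

\section{A converse to the Kaczmarz bounds}\label{converse-sec}

We now show that the size of the examples in Theorem \ref{fast-thm} has to be at least a power of $1/\lambda$.

\begin{theorem}\label{converse-thm}
There is an absolute constant $C$ with the following property. Let $\{U_j\}_{j=1}^N\subset G(k,d)$ be a fusion frame with aperture at most $\theta$, let $L=1+\log\sec\theta$, and let $0<\delta\leq1/2$. If $\lambda\leq(NdL/\delta)^{-C}$, then
$$(2-\delta)\lambda\leq R\leq(2+\delta)\lambda .$$
\end{theorem}

The proof uses two lemmas. In both, $P_1,\dots,P_N$ are arbitrary orthogonal projections on a real inner product space of dimension at most $d$. The matrices $Q_j$, $S$ and $M_n$ are defined as before, and $\bar Q=I-S$. The first lemma says that a long product is close to its mean with overwhelming probability.

\begin{lemma}\label{average-lemma}
Let $b\geq2N$ be an integer and let $m=b^8$. Then
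$$\Pr\big[\|M_m-\bar Q^m\|>4d/\sqrt b\,\big]\leq4d^2m\,e^{-b/(4N)}.$$
\end{lemma}

The proof is given in the Appendix.

After an exceptional product, the error may lie in a nearly invariant subspace on which the decay is fast. The time that it stays there cannot be bounded in terms of $N$, $d$ and $\lambda$. The second lemma removes this obstacle by a change of basis that barely moves the projections. Diagonal rescalings are a standard device in estimates for matrix products, see for example \cite{Bo}.

\begin{lemma}\label{basis-lemma}
Let $v$ be a unit vector with $Sv=\lambda v$ and $\lambda<1$. Suppose that $v$ lies in no proper subspace that is invariant under all $P_j$. Let $0<\epsilon\leq1/10$ and $\Gamma=(d\sqrt{2N}/\epsilon)^d$. Then there is an invertible $\Theta$ such that $Q_j'=\Theta Q_j\Theta^{-1}$ and $M_n'=\Theta M_n\Theta^{-1}$ satisfy
\begin{equation}\label{close}
\forall j,\qquad\|Q_j'-Q_j\|\leq\epsilon,
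\end{equation}
and
\begin{equation}\label{growth}
\forall z,\ \ \forall n\geq4\log(2\Gamma),\qquad\E\|M_n'z\|^2\geq\frac{(1-\lambda)^{2n}}{4\Gamma^2}\,\|z\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Define a symmetric matrix $G$ by
$$\|y\|_G^2=\langle Gy,y\rangle=\sum_{t\geq0}2^{-t}\,\E\langle M_ty,v\rangle^2 .$$
The hypothesis on $v$ makes $G$ positive definite. Conditioning on $j_1$ shows that $G=vv^*+\frac1{2N}\sum_jQ_jGQ_j$. Hence $\|G^{1/2}Q_jG^{-1/2}\|\leq\sqrt{2N}$.

Use an orthonormal basis in which $G^{1/2}$ is diagonal, with entries $g_1\geq g_2\geq\cdots$. Since $Q_j$ is symmetric,
\begin{equation}\label{band}
|(Q_j)_{il}|=|(Q_j)_{li}|\leq\sqrt{2N}\,g_l/g_i\qquad(i<l).
\end{equation}
Put $\rho=d\sqrt{2N}/\epsilon$, and let $\Theta$ be diagonal with entries defined by
$$h_1=g_1,\qquad \frac{h_i}{h_{i+1}}=\max\Big\{1,\frac{g_i}{\rho\,g_{i+1}}\Big\}.$$
From one index to the next, the quotient $h_i/g_i$ is multiplied by $\min\{g_i/g_{i+1},\rho\}\in[1,\rho]$. Therefore
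\begin{equation}\label{equiv}
\|y\|_G\leq\|\Theta y\|\leq\Gamma\|y\|_G .
\end{equation}
For $i<l$, either $h_i=h_l$ or $1<h_i/h_l\leq g_i/(\rho g_l)$. In the first case, the entries of $Q_j'-Q_j$ in positions $(i,l)$ and $(l,i)$ vanish. In the second case, they have modulus at most $\sqrt{2N}/\rho=\epsilon/d$ by \eqref{band}. This proves \eqref{close}.

The sequence $(1-\lambda)^{-t}\langle M_ty,v\rangle$ is a martingale, and $|\langle\,\cdot\,,v\rangle|\leq\|\cdot\|_G$. So, for $t\leq n$,
$$\E\langle M_ty,v\rangle^2\leq(1-\lambda)^{-2n}\,\E\langle M_ny,v\rangle^2\leq(1-\lambda)^{-2n}\,\E\|\Theta M_ny\|^2 .$$
For $t>n$ we use $|\langle M_ty,v\rangle|\leq(1.1)^t\,\Gamma\|y\|_G$, which follows from \eqref{close} and \eqref{equiv}. Since $\sum_{t>n}(1.21/2)^t\leq2e^{-n/2}$, we obtain
$$\|y\|_G^2\leq2(1-\lambda)^{-2n}\,\E\|\Theta M_ny\|^2+2e^{-n/2}\,\Gamma^2\|y\|_G^2 .$$
If $n\geq4\log(2\Gamma)$, the last term is at most $\frac12\|y\|_G^2$. Now \eqref{equiv} gives \eqref{growth} for $z=\Theta y$.
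\end{proof}

\begin{proof}[Proof of Theorem \ref{converse-thm}]
{\em Step I. Parameters.} By identifying $\C^d$ with $\R^{2d}$ and enlarging $C$, we may assume that $\Hb=\R$. Let $D=NdL/\delta\geq2$. Put
$$b=\lfloor\lambda^{-1/8}\rfloor,\qquad m=b^8,\qquad g=\frac{\delta}{100d},\qquad\epsilon=\frac{g\cos\theta}{8m},$$
let $\Gamma$ be as in Lemma \ref{basis-lemma}, and put
$$K=\lceil g^{-1}\log(4\Gamma)\rceil,\qquad p=e^{-4K},\qquad q=4Kd^2m\,e^{-b/(4N)}.$$
We have $b\geq D^{C/8}-1$. When $b\geq D$, we also have $\log\Gamma=O(dL\log b)$ and $K=O(D^2\log b)$, with absolute implied constants, while $b/(4N)\geq b/(4D)$. Hence, if $C$ is large enough,
\begin{equation}\label{params}
\begin{gathered}
b\geq2N,\qquad\frac12\leq m\lambda\leq1,\qquad\lambda\leq\frac\delta{10},\\
\frac{4d}{\sqrt b}\leq\frac g4,\qquad\frac qp\leq\frac{\delta\lambda}{100L}.
\end{gathered}
\end{equation}
Let $B=\bar Q^m$, so that $\|B\|=(1-\lambda)^m\geq1/4$.

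By Lemma \ref{average-lemma}, with probability at least $1-q$ we have
$$\log\|M_m\|\leq\log(\|B\|+g/4)\leq-m\lambda+g.$$
Since always $\|M_m\|\leq1$, \eqref{R-def} gives $R\geq2(1-q)(\lambda-g/m)\geq(2-\delta)\lambda$.

It remains to bound $R$ from above. Let $v$ be a unit vector with $Sv=\lambda v$, and restrict all operators to the smallest subspace that contains $v$ and is invariant under all $P_j$. This does not increase $\|M_n\|$, and it preserves \eqref{aperture} and the value of $\|B\|$. Let $Q_j'$ and $M_n'$ be given by Lemma \ref{basis-lemma}.

Group the steps into {\em blocks} of length $m$, and group the blocks into {\em rounds} of $K$ blocks. A round has $n=Km\geq4\log(2\Gamma)$ steps. Call a block {\em good} if the product of its matrices $Q_j'$ is within $g/2$ of $B$. By \eqref{close},
\begin{equation}\label{block-close}
\|M_m'-M_m\|\leq(1+\epsilon)^m-1\leq g/4 .
\end{equation}
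So, by Lemma \ref{average-lemma}, all blocks of a given round are good with probability at least $1-q$.

\smallskip
{\em Step II. Good blocks preserve a cone.} The matrix $B$ is positive semidefinite and has at most $d$ eigenvalues, one of which is $\|B\|$. So there is a number $\beta\in[\|B\|-2dg,\|B\|-g]$ at distance at least $g$ from all of them. Write $z=z_++z_-$ for the decomposition along the eigenvalues above and below $\beta$. Define
$$|z|=\max\{\|z_+\|,\|z_-\|\},\qquad\mathcal C=\{z:\|z_+\|\geq\|z_-\|\}.$$
Note that $|z|\leq\|z\|\leq\sqrt2\,|z|$. If a good block maps $z$ to $z'$, then
$$\|z'_+\|\geq(\beta+g)\|z_+\|-g|z|,\qquad\|z'_-\|\leq(\beta-g)\|z_-\|+g|z|\leq\beta|z| .$$
This has two consequences:
\begin{enumerate}
\item[(i)] if $z\in\mathcal C$, then $z'\in\mathcal C$ and $|z'|\geq\beta|z|$;
\item[(ii)] if $z'\notin\mathcal C$, then $|z'|\leq\beta|z|$.
\end{enumerate}

\smallskip
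{\em Step III. Every vector can return to the cone.} We claim that
\begin{equation}\label{return}
\forall z\neq0,\qquad\Pr[M_n'z\in\mathcal C]\geq p .
\end{equation}
Let $\|z\|=1$, and let $\mathcal F$ be the event that all $K$ blocks are good and $M_n'z\notin\mathcal C$. On $\mathcal F$, the vector is outside $\mathcal C$ after each block, by (i). Since $(\beta/\|B\|)^K\leq e^{-gK}\leq1/(4\Gamma)$, it follows from (ii) that on $\mathcal F$
$$\|M_n'z\|^2\leq2\beta^{2K}\leq\frac{\|B\|^{2K}}{8\Gamma^2}.$$
On the other hand, \eqref{growth} says that $\E\|M_n'z\|^2\geq\|B\|^{2K}/(4\Gamma^2)$, and \eqref{block-close} shows that always $\|M_n'z\|^2\leq2^K$. Therefore
$$1-\Pr[\mathcal F]\geq\frac{2^{-K}\|B\|^{2K}}{8\Gamma^2}\geq2\cdot32^{-K}e^{-2gK}\geq2p .$$
Since $q\leq p$, this gives \eqref{return}.

\smallskip
{\em Step IV. Conclusion.} If $z$ is in the range of $Q_j'$, then \eqref{aperture} and \eqref{close} give
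$$\|Q_i'z\|=\|Q_i'Q_j'z\|\geq\|Q_iQ_jz\|-3\epsilon\|z\|\geq(\cos\theta-4\epsilon)\|z\|\geq e^{-L}\|z\| .$$
Fix $z_0\neq0$ in the range of $Q_1'$. Such a vector exists because $\|P_1v\|^2\leq N\lambda<1$. Let $z_s=M'_{sn}z_0$ and $u_s=\Pr[z_s\notin\mathcal C]$. By (i) and \eqref{return},
$$u_{s+1}\leq(1-p)u_s+q,$$
and so $\limsup_su_s\leq q/p$.

The increment $\log|z_{s+1}|-\log|z_s|$ is always at least $-2nL$. It is at least $K\log\beta$ if $z_s\in\mathcal C$ and all blocks of the next round are good. Hence its expectation is at least $K\log\beta-2nL(u_s+q)$. Since $|z_s|$ is at most a constant multiple of $\|M_{sn}\|$, \eqref{R-def} yields
$$R\leq-\frac2m\log\beta+\frac{8Lq}{p}.$$
Finally, $\beta\geq\|B\|(1-8dg)\geq(1-\lambda)^me^{-\delta/10}$. Together with \eqref{params}, this gives
$$R\leq2\lambda+2\lambda^2+\frac25\,\delta\lambda+\frac{8}{100}\,\delta\lambda\leq(2+\delta)\lambda .$$
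\end{proof}

By Lemma \ref{basic-lemma}, $R_{\log}$ is close to $\lambda$ under the hypothesis of Theorem \ref{converse-thm}. In that regime the logarithmic Kaczmarz bound therefore misses the true exponent by a factor close to two. In general it can miss by a polynomial factor, and by no more.

\begin{corollary}\label{poly-cor}
Every fusion frame with aperture at most $\theta$ satisfies
\begin{equation}\label{poly-eq}
R\leq(2NdL)^{C+1}\,\lambda,
\end{equation}
with $C$ and $L$ as in Theorem \ref{converse-thm}. Moreover, let $\mathcal K_\theta(D)$ be the supremum of $R/R_{\log}$ over all fusion frames with aperture at most $\theta$ and $N,d\leq D$. There are $c(\theta)>0$ and an absolute constant $C'$ such that, for $D$ sufficiently large in terms of $\theta$,
$$D^{c(\theta)}\leq\mathcal K_\theta(D)\leq D^{C'} .$$
\end{corollary}

\begin{proof}
If $\lambda\leq(2NdL)^{-C}$, then Theorem \ref{converse-thm} with $\delta=1/2$ gives $R\leq3\lambda$. Otherwise \eqref{poly-eq} follows from $R\leq\log\sec^2\theta\leq2L$. Since $\lambda\leq R_{\log}$, the upper bound for $\mathcal K_\theta(D)$ follows. For the lower bound, Theorem \ref{fast-thm} with $\epsilon=1/2$ gives $\mathcal K_\theta(D)\geq n\log\sec\theta$ whenever $n$ is large and $n^{C(\theta,1/2)}\leq D$.
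\end{proof}

We have not tried to optimize the two exponents, and they do not match. Also, the subspaces in Theorem \ref{fast-thm} have dimension $k=dN/(N+1)$, and both $N$ and $d$ grow with $n$. This leaves two questions open.

\begin{question}
For $k=1$, is $R/R_{\log}$ bounded in terms of $\theta$ alone?
\end{question}

\begin{question}
For general $k$, is $R/R_{\log}$ bounded in terms of $\theta$ and just one of the parameters $N$ and $d$?
\end{question}

\section{Kaczmarz algorithm and related iterations}\label{related-sec}

Let $\varphi_1,\dots,\varphi_N$ be unit vectors that span $\Hb^d$, no two of which are orthogonal, and let $U_j={\rm span}(\varphi_j)$. Then \eqref{alg} is the randomized Kaczmarz algorithm, and one may take $\cos\theta=\min_{i,j}|\langle\varphi_i,\varphi_j\rangle|$. The bound of \cite{SV} for the mean square error has the factor $(1-\lambda)^n$. Theorem \ref{converse-thm} shows that the almost sure exponent is $(2\pm\delta)\lambda$ for every such system with $\lambda\leq(NdL/\delta)^{-C}$.

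Another way to forbid large steps is to under-relax:
\begin{equation}\label{relaxed}
x_n=x_{n-1}+\omega\,(y_{j_n}-P_{j_n}x_{n-1}),\qquad0<\omega<1 .
\end{equation}
A step of \eqref{relaxed} multiplies the norm of the error by at least $1-\omega$. Equality holds when the whole signal is observed. In the next result the subspaces may have different dimensions.

\begin{corollary}\label{relaxed-cor}
Let $0<\omega<1$ and $0<\epsilon<1$. There are finitely many subspaces of some $\R^d$, and a unit vector $v$, such that $\|S-(I-vv^*)\|\leq\epsilon$ and, almost surely, for every $x_0$ the iteration \eqref{relaxed} satisfies
$$\limsup_{n\to\infty}\|x-x_n\|^{1/n}\leq1-(1-\epsilon)\omega .$$
In particular, this rate is attained with $\lambda\leq\epsilon$.
\end{corollary}

\begin{proof}
Take the system of Section \ref{system-sec} with $\zeta=\xi=1-\omega$ and with $\epsilon'$ in place of $\epsilon$. Each letter has the form $A_c=I-\omega P_c$ with $P_c$ an orthogonal projection. List $P_c$ exactly $r_cT$ times. Then $\|S-P_F\|\leq\Lambda-1$, and $P_F=I-vv^*$. By Proposition \ref{core-prop} and Lemma \ref{window-lemma}, the upper limit in the statement is at most $\zeta^{(1-\epsilon')^2/\Lambda}$. Choose $\epsilon'$ small and then $\tau$ large.
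\end{proof}

Finally, consider stochastic gradient descent with constant step size $\omega$ for the average of the losses $f_j(x)=\frac12\langle H_jx,x\rangle$, that is,
\begin{equation}\label{sgd}
x_n=x_{n-1}-\omega H_{j_n}x_{n-1}.
\end{equation}
Ziyin, Li, Galanti and Ueda \cite{ZLGU} showed that \eqref{sgd} can converge to a saddle point when the step size is large compared with the ratio of the negative curvature to the noise. In the next result the Hessians have norm one and the negative curvature is nearly as large as possible, yet the step size may be arbitrarily small.

\begin{corollary}\label{sgd-cor}
Let $0<\omega<1$ and $0<\epsilon<1$. There are symmetric matrices $H_1,\dots,H_N$ of norm one, in a dimension depending on $\omega$ and $\epsilon$, whose average is within $2\epsilon$ of ${\rm diag}(-1,1,\dots,1)$, and for which, almost surely, for every $x_0$ the iteration \eqref{sgd} satisfies
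$$\limsup_{n\to\infty}\|x_n\|^{1/n}\leq1-(1-2\epsilon)\omega .$$
\end{corollary}

\begin{proof}
Apply Corollary \ref{relaxed-cor} with the relaxation parameter $\omega'=2\omega/(1+\omega)$. Put $H_j=2P_j-I$, and take $v$ as the first basis vector. Then $I-\omega H_j=(1+\omega)(I-\omega'P_j)$, and $(1+\omega)(1-(1-\epsilon)\omega')=1-(1-2\epsilon)\omega$.
\end{proof}

For $\epsilon<1/2$ the origin is a nondegenerate saddle point of the average loss. Gradient descent with the same step size diverges from almost every starting point, while \eqref{sgd} converges to the saddle from all of them.

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{average-lemma}]
Since $0\leq S\leq I$ and $P_j\leq NS$, the spectral theorem gives, for $i,i'\geq1$,
$$\|S\bar Q^i\|\leq\frac1{i+1},\qquad\|P_j\bar Q^i\|^2\leq\frac Ni,\qquad\|\bar Q^i-\bar Q^{i'}\|\leq\frac{|i-i'|}{\min\{i,i'\}} .$$
We also need a tail bound for martingale differences $\Delta_i$ that satisfy $\sum_i\Delta_i^2\leq\sigma^2$ surely. For $u=\pm1/(2\sigma)$ we have $\E\prod_i(1+u\Delta_i)=1$. Since $1+s\geq e^{s-s^2}$ for $|s|\leq1/2$, it follows that $\E\exp(u\sum_i\Delta_i)\leq e^{1/4}$. Hence
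$$\Pr\Big[\Big|\sum_i\Delta_i\Big|>a\Big]\leq3e^{-a/(2\sigma)}.$$

Let $y,z$ belong to a fixed orthonormal basis, and put $z_t=M_tz$ and $r=b^4$. The Pythagorean theorem gives $\sum_i\|P_{j_i}z_{i-1}\|^2\leq1$. For $t\leq m$,
$$\langle\bar Q^rz_t-\bar Q^{r+t}z,\,y\rangle=\sum_{i=1}^t\Delta_i,\qquad\Delta_i=\langle(S-P_{j_i})z_{i-1},\,\bar Q^{r+t-i}y\rangle .$$
The $\Delta_i$ are martingale differences, and
$$|\Delta_i|\leq\frac1{r+t-i+1}+\sqrt{N/r}\,\|P_{j_i}z_{i-1}\| .$$
Thus $\sum_i\Delta_i^2\leq4N/r$. Apply the tail bound with $a=1/b$. Outside an event of probability $3d^2m\,e^{-b/(4\sqrt N)}$, every basis vector $z$ satisfies
\begin{equation}\tag{A.1}\label{smooth}
\forall t\leq m,\qquad\|\bar Q^rz_t-\bar Q^{r+t}z\|\leq\sqrt d/b .
\end{equation}

Next, call step $i$ greedy if $j_i$ is the first index that maximizes $\|P_jz_{i-1}\|$. At a greedy step, $\|P_{j_i}z_{i-1}\|^2\geq\langle Sz_{i-1},z_{i-1}\rangle$. The number of greedy steps with $m-b^7<i\leq m$ has law ${\rm Bin}(b^7,1/N)$. By Chernoff's bound, it is at least $b^7/(2N)\geq b^6$ for every basis vector $z$, outside an event of probability $d\,e^{-b^7/(8N)}$. In that case some $t\in[m-b^7,m)$ satisfies $\langle Sz_t,z_t\rangle\leq b^{-6}$, and so
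$$\|z_t-\bar Q^rz_t\|^2\leq r\langle Sz_t,z_t\rangle\leq b^{-2}.$$
Using \eqref{smooth} and $\|\bar Q^{r+t}-\bar Q^m\|\leq2/b$, we get
$$\|z_m\|\leq\|z_t\|\leq\|\bar Q^mz\|+4\sqrt d/b .$$
A second application of \eqref{smooth} gives
$$\langle z_m,\bar Q^mz\rangle=\langle\bar Q^rz_m,\bar Q^{m-r}z\rangle\geq\|\bar Q^mz\|^2-\sqrt d/b .$$
Both $z_m$ and $\bar Q^mz$ have norm at most one, so the last two displays imply $\|z_m-\bar Q^mz\|^2\leq10\sqrt d/b$. Summing over the basis yields $\|M_m-\bar Q^m\|\leq4d/\sqrt b$. The two exceptional events have total probability at most $4d^2m\,e^{-b/(4N)}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AWL} A.~Agaskar, C.~Wang and Y.~M.~Lu, Randomized Kaczmarz algorithms: exact MSE analysis and optimal sampling probabilities, {\em Proc. IEEE GlobalSIP} (2014), 389--393.

\bibitem{AEV} A.~Avila, A.~Eskin and M.~Viana, Continuity of the Lyapunov exponents of random matrix products, arXiv:2305.06009.

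\bibitem{Bo} J.~Bochi, Inequalities for numerical invariants of sets of matrices, {\em Linear Algebra Appl.} 368 (2003), 71--81.

\bibitem{CK} P.~G.~Casazza and G.~Kutyniok, Frames of subspaces, {\em Contemp. Math.} 345 (2004), 87--113.

\bibitem{CP12} X.~Chen and A.~M.~Powell, Almost sure convergence of the Kaczmarz algorithm with random measurements, {\em J. Fourier Anal. Appl.} 18 (2012), 1195--1214.

\bibitem{CP} X.~Chen and A.~M.~Powell, Randomized subspace actions and fusion frames, {\em Constr. Approx.} 43 (2016), 103--134; arXiv:1403.6190.

\bibitem{FK} H.~Furstenberg and H.~Kesten, Products of random matrices, {\em Ann. Math. Statist.} 31 (1960), 457--469.

\bibitem{GR} R.~M.~Gower and P.~Richt\'arik, Randomized iterative methods for linear systems, {\em SIAM J. Matrix Anal. Appl.} 36 (2015), 1660--1690.

\bibitem{Ha} P.~R.~Halmos, Two subspaces, {\em Trans. Amer. Math. Soc.} 144 (1969), 381--389.

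\bibitem{Ki} Y.~Kifer, Perturbations of random matrix products, {\em Z. Wahrsch. Verw. Gebiete} 61 (1982), 83--95.

\bibitem{LS} M.~Lemm and D.~Sutter, Quantitative lower bounds on the Lyapunov exponent from multivariate matrix inequalities, arXiv:2001.09115.

\bibitem{Ma} B.~B.~Mandelbrot, Intermittent turbulence in self-similar cascades: divergence of high moments and dimension of the carrier, {\em J. Fluid Mech.} 62 (1974), 331--358.

\bibitem{NT} D.~Needell and J.~A.~Tropp, Paved with good intentions: analysis of a randomized block Kaczmarz method, {\em Linear Algebra Appl.} 441 (2014), 199--221.

\bibitem{St} S.~Steinerberger, Randomized Kaczmarz converges along small singular vectors, {\em SIAM J. Matrix Anal. Appl.} 42 (2021), 608--615.

\bibitem{SV} T.~Strohmer and R.~Vershynin, A randomized Kaczmarz algorithm with exponential convergence, {\em J. Fourier Anal. Appl.} 15 (2009), 262--278.

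\bibitem{ZLGU} L.~Ziyin, B.~Li, T.~Galanti and M.~Ueda, Type-II saddles and probabilistic stability of stochastic gradient descent, arXiv:2303.13093.

\end{thebibliography}

\end{document}
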